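\documentclass[a4paper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dep}{\mathcal{A}^*}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Df}{Def}

\begin{document}

\title{Two-Sided Time-Domain Curves Give Size-Independent Typical-Packet Delay Bounds in Bounded-Hop FIFO Networks at Every Load Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The topology-independent delay bounds of network calculus for FIFO networks require a utilization of order $1/H$, where $H$ bounds the number of hops of a route. This paper shows that stochastic guarantees exist at every utilization $\rho<1$ once the time-domain models are made \emph{two-sided}, so that cumulative inter-arrival times and cumulative service times are probabilistically bounded from above and from below around their long-run rates. Suppose that all rates lie in a fixed positive range and that the bounding function decays at least quadratically. We prove that the long-run fraction of packets with end-to-end delay above $x$ is at most $Cx^{-\alpha}$. Here $\alpha>0$ depends only on $H$ and $\rho$, and $C$ depends on neither the size nor the topology of the network. Cycles are allowed and no independence is assumed. The bound also holds for independent Poisson flows of arbitrarily small rates, if the total rate at each server is bounded below. When the flow rates are bounded below, exponential bounding functions give every flow an exponential delay tail, and deterministic curves give a worst-case delay bound. In both cases the delay scale is polynomial in the number of servers for fixed $H$ and $\rho$, and is independent of that number in topologies of subexponential growth. An example shows that the worst-case bound must grow polynomially in general. The exponents are explicit but far from practical values.
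\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic network calculus aims to turn descriptions of sources and servers into probabilistic guarantees for a whole network \cite{JiangLiu}. Xie and Jiang \cite{XieJiang} proposed to write these descriptions in the \emph{time domain}, as bounds on cumulative packet inter-arrival times and cumulative packet service times; see also \cite{XieJiangXie}. One of their motivations was that virtual time functions \cite{Goyal} had produced deterministic guarantees in networks with aggregate scheduling. Their result on first-in-first-out (FIFO) aggregation, however, concerns one server whose cross traffic has a known deterministic curve. Inside a network the cross traffic has been distorted by other servers, and it may depend cyclically on the flow under study. The underlying question is what a plain FIFO network can promise when only the sources, the servers, the utilization $\rho$ and the hop limit $H$ are known.

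For deterministic guarantees under the usual one-sided constraints, the answer is largely negative. Charny and Le Boudec \cite{Charny} gave a topology-independent bound for $\rho<1/(H-1)$, and above this threshold the worst-case delay is unbounded over all networks \cite{Bennett}. If long routes are allowed, FIFO can be unstable at arbitrarily low utilization \cite{Andrews}. Linear programs enlarge the region in which a given network can be analyzed \cite{Bouillard}, but they cannot remove these obstructions.

Stochastic results are available in special cases. Poisson sources and independent exponential service times give a product form \cite{Kelly}. For constant service times, comparison theorems cover Markovian routing \cite{Stamoulis,Harchol}, and the comparison can fail for general routes \cite{Harchol}. Dimensioning rules have instead relied on the negligible jitter conjecture, which asserts that traffic entering the network better than Poisson remains so \cite{Bonald}. The closest earlier result is due to Bramson \cite{Bramson96}. He proved by an entropy argument that a FIFO network is stable for $\rho<1$ when the mean service time depends only on the server; see \cite{BDW} for an extension to switched networks. Fluid stability also gives finite moments under renewal assumptions \cite{DaiMeyn}. These theorems treat one network at a time and do not control how its delays depend on its size.

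This paper supplies that control at every load below one. We add to the virtual-system-delay curve of \cite{XieJiang} its mirror image, and use the resulting two-sided curve for both sources and servers. Poisson sources, periodic sources with jitter, constant-rate links and the error-prone wireless link of \cite{XieJiang} all have such curves. Fix $H$, $\rho<1$, and a positive range for the rates. We prove the following for arbitrary routes through $N$ servers.
\begin{itemize}
\item If the bounding function decays quadratically, the long-run fraction of packets with delay above $x$ is at most $Cx^{-\alpha}$, with $C$ and $\alpha>0$ independent of the network. For independent Poisson flows, only the total rate at each server needs a lower bound, so the number of flows per server and the fan-in are unrestricted (Theorem~\ref{thm:typical}).
\item If the curves hold deterministically with jitter $\sigma$, every packet has delay at most $C(1+\sigma)\Gamma^{4/\alpha}$. If the bounding function is exponential, every flow has an exponential long-run delay tail with scale $C\Gamma^{8/\alpha}$. The growth constant $\Gamma$ is at most $N$, and is bounded for rings, grids and other families of subexponential growth (Theorems~\ref{thm:worst} and~\ref{thm:flow}).
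\item For one fixed choice of $H$, $\rho$ and rates, there are networks and values of $\sigma$ with worst-case delay at least $\sigma N^{1/5}/2$, for arbitrarily large $N$ (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, these are the first size-independent or polynomial delay bounds for FIFO that cover general routes, non-exponential service and all loads below one.

The upper bounds follow from one sample-path inequality (Theorem~\ref{thm:contraction}). Up to an error term, raising a workload threshold by a fixed factor reduces the time spent above it by a fixed proportion. The proof treats a FIFO server as a change of time shared by all its flows, and follows how inter-arrival times are stretched along a route. The use of a logarithm that telescopes along routes comes from Bramson's entropy. What is new is a version of that argument which works at a finite time scale, with errors proportional to the amount of congestion. We also use several standard devices: an energy increment to select a scale, bracketing as in empirical process theory, an iteration of hole-filling type \cite{Widman}, and a doubling argument as in \cite{PQS}.

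Sec.~\ref{sec:background} fixes the notation and collects elementary tools. Sec.~\ref{sec:models} defines the two-sided models and derives the error estimates that they imply. Sec.~\ref{sec:guarantees} proves the service guarantees, and Sec.~\ref{sec:conclusion} concludes.

\section{Notation and Background}\label{sec:background}

A network has $N$ servers and finitely many flows. Each server is work-conserving and FIFO, has an infinite buffer, and is empty before time $0$. Simultaneous arrivals are ordered in any way that preserves the order within each flow. A packet that leaves a server reaches the next server of its route at once.

\subsection{Notation}

Flow $f$ follows a fixed route $v_{f,1},\dots,v_{f,H_f}$ with $H_f\le H$. We write $(f,k)\in v$ if $v_{f,k}=v$. The $n$th packet of $f$ enters the network at time $a_f(n)$ and completes hop $k$ at time $d_{f,k}(n)$. Its delay is $d_{f,H_f}(n)-a_f(n)$. Service times are positive, and $S_v(n)$ is the sum of the first $n$ service times at server $v$. We put $a_f(0)=S_v(0)=0$.

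Throughout the paper, the long-run rates
\begin{equation}\label{eq:rates}
r_f=\lim_{n\to\infty}n/a_f(n),\qquad c_v=\lim_{n\to\infty}n/S_v(n)
\end{equation}
exist almost surely and are positive constants. For given $r_0>0$ and $\rho<1$ they satisfy
\begin{equation}\label{eq:load}
r_0\le\sum_{(f,k)\in v}r_f\le\rho c_v,\qquad c_v\le1\qquad\text{for all }v.
\end{equation}
The condition $c_v\le 1$ fixes the unit of time. The following numbers depend only on $H$ and $\rho$:
\[
\eps=\Big\lceil\frac{100H^3}{(1-\rho)^2}\Big\rceil^{-1},\quad \xi=\frac{\eps}{10},\quad
\Lambda=\eps^{-3H-3},\quad K=\eps^{-5},\quad M=3\Lambda^K,\quad\alpha=\eps^7 .
\]
Since $H\le(100\eps)^{-1/3}$, we have $\ln M\le\eps^{-6}$, and hence $1-\eps\le M^{-\alpha}$.

Lebesgue measure is denoted by $|\cdot|$, and $[x]^+=\max(x,0)$. An \emph{$\ell$-cell} is an interval $(i\ell,(i+1)\ell]$ with $i\in\mathbb Z$. For an interval $I$, let $\Dep_v(I)$ be the number of departures from $v$ during $I$, and let $b_v(I)$ be the time in $I$ during which $v$ is busy.

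The quantity to be bounded is
\[
\Phi(x)=\limsup_{T\to\infty}\E\big[\text{fraction of the packets entering in $[0,T]$ whose delay exceeds $x$}\big],
\]
where $0/0=0$. The same quantity for the packets of flow $f$ alone is $\Phi_f(x)$. When the network converges to an ergodic steady state, these are the steady-state delay tails.

\subsection{Preliminaries}

The \emph{virtual time function} $\tau_v(t)$ is the maximum of $t$ and the departure times of all packets that reached $v$ by time $t$. It is nondecreasing, and $W_v(t)=\tau_v(t)-t$ is the workload. For $s\in\mathbb R$ define
\[
X_{f,0}(s)=s,\qquad X_{f,k}(s)=\tau_{v_{f,k}}\big(X_{f,k-1}(s)\big).
\]
We call $(f,s)$ a \emph{probe}. It behaves as a packet with zero service time that enters at time $s$ and completes hop $k$ at time $X_{f,k}(s)$.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item For $n\ge1$, $X_{f,k}(s)\ge d_{f,k}(n)$ if and only if $s\ge a_f(n)$.
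\item If a packet or a probe spends more than $3\ell$ at $v$ and leaves during the $\ell$-cell $I$, then $W_v>\ell$ throughout the shifted cell $I-2\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
A packet leaves $v$ by time $\tau_v(t)$ exactly when it arrives by time $t$. Induction on $k$ gives (1). For (2), let $t$ and $u\in I$ be the times of arrival and departure. Every $t'\in I-2\ell$ satisfies $t<t'<u-\ell$, so $\tau_v(t')\ge\tau_v(t)\ge u>t'+\ell$.
\end{proof}

\begin{lemma}\label{lem:packing}
Let $X$ be nondecreasing, $L>0$, and let $A,U\subset\mathbb R$ and $g\ge0$ be measurable. Suppose that every $s\in A$ satisfies $g(s)\le X(s+L)-X(s)$ and $(X(s),X(s)+g(s))\subset U$. Then $\int_Ag(s)\,ds\le L|U|$.
\end{lemma}
\begin{proof}
For fixed $u$, the set $\{s:X(s)<u<X(s+L)\}$ has diameter at most $L$. Integrate over $u\in U$ and exchange the order of integration.
\end{proof}

\begin{lemma}\label{lem:convex}
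Let $1\le j\le H$, $\kappa\ge0$, $p_1,\dots,p_j>0$ and $J_n=(p_1\cdots p_n)^{-1}$. Then
\[
J_j-1+\sum_{n=1}^jp_n+\kappa\sum_{n=1}^jJ_n\ \ge\ j\Big(1+\kappa-\frac{\kappa^2H^2}{2}\Big).
\]
\end{lemma}
\begin{proof}
Put $b_n=\kappa(j-n+1)\le\kappa H$. By $J\ge1+\ln J$, the left side minus $j(1+\kappa)$ is at least $\sum_n[p_n-1-(1+b_n)\ln p_n]$. The $n$th term is smallest at $p_n=1+b_n$, where it equals $b_n-(1+b_n)\ln(1+b_n)\ge-b_n^2/2$.
\end{proof}

\subsection{A Related Fluid Result}

We use one result from queueing theory, namely that subcritical FIFO fluid models of Kelly type are stable \cite{Bramson96}, \cite[Ch.~5]{Bramson08}. Only the case of an empty initial state is needed, and it reads as follows. Let $A_{f,k}$ be nondecreasing Lipschitz functions on $[0,\infty)$ that vanish at $0$. Let $w_v$ be the workload of an initially empty, work-conserving fluid server of rate $c_v$ with input $\sum_{(f,k)\in v}A_{f,k-1}$. If \eqref{eq:load} holds and
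\begin{equation}\label{eq:fluid}
A_{f,0}(t)=r_ft,\qquad A_{f,k}(t+w_v(t))=A_{f,k-1}(t)\quad\text{for }(f,k)\in v,
\end{equation}
then $w_v\equiv0$ for all $v$. The next lemma is a standard consequence \cite{Chen}.

\begin{lemma}\label{lem:sublinear}
On every sample path satisfying \eqref{eq:rates}, $\max_v\sup_{t\le T}W_v(t)=o(T)$.
\end{lemma}
\begin{proof}
Rescale time and packet counts by any sequence $T_i\to\infty$. By \eqref{eq:rates}, the source counts and the functions $S_v$ converge to linear functions, uniformly on compact sets. The departure counts of all hops are therefore asymptotically Lipschitz, and they converge in the same sense along a subsequence. The workloads then converge too, because the reflection map is continuous. For $(f,k)\in v$, the number of departures by time $\tau_v(t)$ equals the number of arrivals by time $t$. So the limit satisfies \eqref{eq:fluid}, and its workloads vanish.
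\end{proof}

The speed of this convergence may depend on the network. It will not enter our bounds.

\section{Time-Domain Models}\label{sec:models}

\subsection{Two-Sided Stochastic Curves}

Consider a sequence $0=z(0)\le z(1)\le\cdots$ with long-run rate $r$, such as $a_f$ or $S_v$. Its \emph{deviation} at index $n$ is
\[
\Delta(n)=\max_{0\le m\le n}\Big\{\Big|z(n)-z(m)-\frac{n-m}{r}\Big|-\xi\,\frac{n-m}{r}\Big\}.
\]

\begin{definition}\label{def:curve}
\textbf{(Two-Sided Stochastic Curve).} The sequence $z$ has a two-sided curve with nonincreasing bounding function $h$ if $P\{\Delta(n)>x\}\le h(x)$ for all $n\ge0$ and $x>0$. We write $\bar h(y)=\int_y^\infty h(x)\,dx$.
\end{definition}

For an arrival process, one half of this definition is the virtual-system-delay curve of \cite{XieJiang} with $\lambda(n)=(1-\xi)n/r$. The other half limits how far a source can fall behind its rate.

\textbf{Example 1.} Let $z$ have independent increments distributed as $Y$, where $Y$ has mean $1/r$ and an exponential moment. For large $\sigma$, both signs satisfy $\E\exp\{(\pm(Y-1/r)-\xi/r)/\sigma\}\le1$. The maximal inequality for supermartingales then gives $h(x)=2e^{-x/\sigma}\le(2\sigma/x)^2$. This covers Poisson sources, constant service times, and the geometric service times of a wireless link with independent packet errors.

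\textbf{Example 2.} A periodic source with jitter $\sigma$, meaning $0\le z(n)-n/r\le\sigma$, has $\Delta(n)\le\sigma$ for all $n$.

From now on every $S_v$ has a two-sided curve with a common bounding function $h$. The traffic follows one of two models.
\begin{itemize}
\item \textbf{Model A.} Every flow has $r_f\ge r_0$ and a two-sided curve with bounding function $h$.
\item \textbf{Model P.} The flows are independent Poisson processes, with any rates satisfying \eqref{eq:load}.
\end{itemize}
No other independence is assumed. The function $h$ will be specified by a parameter $\sigma$. Unless stated otherwise, $C$ denotes positive constants that depend only on $H,\rho,r_0,\sigma$.

For a given network, Lemma~\ref{lem:sublinear} and \eqref{eq:rates} provide deterministic numbers $w_T\to\infty$ with $w_T=o(T)$ such that the following event $\Omega_T$ has probability tending to one:
\begin{itemize}
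\item all workloads are at most $w_T$ up to time $3T$;
\item $z(\lfloor4T\rfloor)>3T$ for each of the sequences $z=a_f$ and $z=S_v$;
\item each flow $f$ sends at least $r_fT/2$ packets in $[0,T]$.
\end{itemize}
We write $\E_T[\,\cdot\,]=\E[\,\cdot\,\mathbf 1_{\Omega_T}]$.

\subsection{Relationship between Packets and Probes}

Give the probes of flow $f$ the mass $r_f\,ds$. The mass that leaves $v$ during a set of times $I$ is
\[
\nu_v(I)=\sum_{(f,k)\in v}r_f\,\big|X_{f,k}^{-1}(I)\big|.
\]
Probes enter the network at exactly constant rates. The irregularity of the real sources and servers appears only as a failure of $v$ to release probes at rate $c_v$.

\begin{definition}\label{def:defect}
\textbf{(Defect).} The defect $\df_v(I)$ of a cell $I$ is the least $d\ge0$ such that $\nu_v(I)\le(1+\eps)c_v|I|+d$ and, if $b_v(I)=|I|$, also $\nu_v(I)\ge(1-\eps)c_v|I|-d$. The cell is \emph{defective} at $v$ if $\df_v(I)>0$.
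\end{definition}

Cells in $(-\infty,0]$ are not defective, by \eqref{eq:load}. Every cell satisfies
\begin{equation}\label{eq:defbusy}
\df_v(I)\le\big[\,|\nu_v(I)-c_vb_v(I)|-\eps c_v|I|\,\big]^+.
\end{equation}
Put $\ell_*=2/(\xi r_0)$.

\begin{lemma}\label{lem:count}
Let $z$ have rate $r\in[r_0,1]$ and let $\ell\ge\ell_*$. Let $y_0\le\dots\le y_m$ be reals and $0\le n_0\le\dots\le n_m$ integers with $z(n_i)\le y_i\le z(n_i+1)$. Put $k_i=n_i-n_{i-1}$ and
\[
\eta_i=\big[\,|r(y_i-y_{i-1})-k_i|-\xi k_i-2\xi r\ell\,\big]^+ .
\]
Then $\sum_{i=1}^m\eta_i\le3\sum_{n=1}^{n_m+1}[\Delta(n)-\xi\ell]^+$.
\end{lemma}
\begin{proof}
Note that $\xi r\ell\ge2$. If $k_i\ge1$, then
\[
z(n_i)-z(n_{i-1}+1)\le y_i-y_{i-1}\le z(n_i+1)-z(n_{i-1}).
\]
The definition of $\Delta$ gives $\eta_i\le[\Delta(n_i)-\xi\ell]^++[\Delta(n_i+1)-\xi\ell]^+$. The values $n_i$ with $k_i\ge1$ are distinct.

Now fix $n$. The intervals $(y_{i-1},y_i)$ with $n_{i-1}=n_i=n$ are disjoint and lie in $[z(n),z(n+1)]$, which has length at most $2/r+\Delta(n+1)$. The function $y\mapsto[ry-2\xi r\ell]^+$ is superadditive on $[0,\infty)$. So these $\eta_i$ sum to at most $[\Delta(n+1)-\xi\ell]^+$.
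\end{proof}

In the next two lemmas, $\sum_I$ runs over the $\ell$-cells contained in $(0,3T]$.

\begin{lemma}\label{lem:defectA}
Let $\ell\ge\ell_*$.
\begin{enumerate}
\item There are variables $\eta_v(I)\ge0$, indexed by the $\ell$-cells in $(0,\infty)$, with $\E_T\sum_I\eta_v(I)\le12T\bar h(\xi\ell)$ and
\begin{equation}\label{eq:service}
\Dep_v(I)\le2c_v\ell+2\eta_v(I),\qquad|c_vb_v(I)-\Dep_v(I)|\le4\xi c_v\ell+2\eta_v(I).
\end{equation}
\item In Model A, $\E_T\sum_I\big(\df_v(I)+\mathbf 1\{\df_v(I)>0\}\big)\le CT\bar h(\xi\ell)$. If moreover all deviations of all flows and servers are at most $\xi\ell$, then no $\ell$-cell is defective.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Apply Lemma~\ref{lem:count} to $z=S_v$, where $y_i$ is the busy time and $n_i$ the number of departures up to time $i\ell$. Call the resulting errors $\eta_v(I)$. Then
\[
|c_vb_v(I)-\Dep_v(I)|\le\xi\Dep_v(I)+2\xi c_v\ell+\eta_v(I),
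\]
which implies \eqref{eq:service}. If $m\ell\le3T$, then $z(n_m)\le3T$, so $n_m+1\le4T$ on $\Omega_T$. Finally, $\E[\Delta(n)-\xi\ell]^+\le\bar h(\xi\ell)$.

(2) For $(f,k)\in v$, take $z=a_f$ and $y_i=\sup\{s:X_{f,k}(s)\le i\ell\}\le i\ell$. Let $n_i$ count the packets of $f$ that complete hop $k$ by time $i\ell$. Lemma~\ref{lem:probe}(1) gives $a_f(n_i)\le y_i\le a_f(n_i+1)$. Lemma~\ref{lem:count} thus yields errors $\eta_{f,k}(I)$ with the same bound on their expected sum. Adding over the hops at $v$ and using \eqref{eq:service}, we get
\[
|\nu_v(I)-c_vb_v(I)|\le8\xi c_v\ell+\eta'(I),\qquad\eta'(I)=3\eta_v(I)+\sum_{(f,k)\in v}\eta_{f,k}(I).
\]
Since $\eps=10\xi$ and $\xi c_v\ell\ge2$, inequality \eqref{eq:defbusy} gives $\df_v(I)\le[\eta'(I)-1]^+$. There are at most $1/r_0$ hops at $v$, and both claims follow.
\end{proof}

\subsection{Poisson Flows of Arbitrarily Small Rate}

In Model P a server may carry so many flows that each sends much less than one packet per cell. The flow-by-flow estimate then fails. We cannot apply a concentration inequality directly either, because the sets $X_{f,k}^{-1}(I)$ depend on the arrivals. Instead we take a union bound over coarse descriptions of all the virtual time functions.

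\begin{lemma}\label{lem:defectP}
Assume Model P and $h(x)=(\sigma/x)^2$. Put $\gamma=1/(H^2+2)$. If $\ell^\gamma\ge\ell_*$ and $T\ge\ell$, then
\[
\E_T\sum_v\sum_I\df_v(I)\le CNT\ell^{-\gamma}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:defbusy} and \eqref{eq:service}, $\df_v(I)\le|\nu_v(I)-\Dep_v(I)|+2\eta_v(I)$. Lemma~\ref{lem:defectA}(1) handles the last term, since $\bar h(y)=\sigma^2/y$.

Let $R=\lfloor\ell^\gamma\rfloor$ and $g_k=\ell R^{-H(H-k)}$ for $0\le k\le H$. Thus $g_k=R^Hg_{k-1}$, $g_H=\ell$ and $g_0\ge R^2\ge\ell_*$. Let $T'$ be the largest multiple of $\ell$ not exceeding $3T$. A \emph{parcel} is a pair $(f,I_0)$, where $I_0\subset(0,T']$ is a $g_0$-cell. It contains the packets and probes of $f$ that enter during $I_0$. Its \emph{mass} is $r_fg_0$, and its \emph{count} is its number of packets. The counts are independent Poisson variables whose means are the masses. The total mass is at most $NT'$.

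\emph{Records.} For each $v$ and each multiple $u$ of $g_0$ in $[0,T']$, note the $g_0$-cell containing $\tau_v(u)$, or only that $\tau_v(u)>T'$ if this is so. Call this information the \emph{record}. By monotonicity there are at most $4^{N(T'/g_0+1)}$ possible records.

Using only the record, we follow each parcel along its route. All parcels start \emph{alive}. Suppose that a parcel is alive after hop $k-1$, in the $g_{k-1}$-cell $I_{k-1}=(u,u']$. Its contents leave $v=v_{f,k}$ during $[\tau_v(u),\tau_v(u')]$.
\begin{itemize}
\item If $\tau_v(u)>T'$, we stop following it. It causes no further departures in $(0,T']$.
\item Otherwise, if $\tau_v(u)$ and $\tau_v(u')$ lie in different $g_k$-cells, the parcel is \emph{cut}.
\item Otherwise they lie in one $g_k$-cell $I_k$, and we say that $v$ sends $I_{k-1}$ to $I_k$. If $v$ sends more than $R^{H+1}$ of the $g_{k-1}$-cells in $(0,T']$ to $I_k$, the parcel is \emph{crowded}. If not, it stays alive, in $I_k$.
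\end{itemize}
Cut and crowded parcels are not followed further.

\emph{Uniform concentration.} For each possible record, consider the following functions $\varphi$ on parcels. The first two are the indicators of being cut and of being crowded. In addition, for each assignment of signs $\pm1$ to the pairs $(v,I)$, with $I\subset(0,T']$ an $\ell$-cell, take the function that sums, over the hops $k\ge1$ after which the parcel is alive, the sign of the pair $(v_{f,k},I)$ with $I\supset I_k$. All these functions satisfy $|\varphi|\le H$, and there are at most $\exp(CNT/R^2)$ of them. Let
\[
\Xi=\max_\varphi\Big|\sum_{\text{parcels}}\varphi\cdot(\text{count}-\text{mass})\Big|.
\]
For $\lambda=\pm1/(HR)$, the inequality $e^y-1-y\le y^2$ for $|y|\le1$ gives
\[
\E\exp\Big\{\lambda\sum\varphi\cdot(\text{count}-\text{mass})\Big\}\le\exp(NT'/R^2).
\]
Summing over $\varphi$ and both signs, and applying Jensen's inequality, we obtain $\E\,\Xi\le CNT/R$.

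\emph{Cut and crowded parcels.} By induction on $k$, the parcels of $f$ that are alive in a given $g_k$-cell after hop $k$ have mass at most $r_fR^kg_k$. At hop $k$ of $f$, a cut occurs only if a multiple of $g_k$ in $[0,T']$ lies in $[\tau_v(u),\tau_v(u'))$. This happens for at most $2T'/g_k$ cells $(u,u']$. Hence the mass of all cut parcels is at most
\[
\sum_{f,k}r_fR^{k-1}g_{k-1}\cdot2T'/g_k\le2NT'/R .
\]
Their count exceeds their mass by at most $\Xi$.

For given $v$ and $k$, at most $T'/(Rg_k)$ of the $g_k$-cells cause crowding. The packets of a crowded parcel leave $v$ during such a cell. By Lemma~\ref{lem:defectA}(1) at the scales $g_k$, the count of all crowded parcels has $\E_T$-expectation at most $CNT(1/R+1/g_0)$. Their mass exceeds their count by at most $\Xi$.

Finally consider $\sum_v\sum_I|\nu_v(I)-\Dep_v(I)|$. By a suitable choice of signs, the hops after which a parcel is alive contribute at most $\Xi$. The other hops contribute at most $H$ times the sum of the masses and counts of the cut and crowded parcels. The expectation is therefore at most $CNT/R$.
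\end{proof}

\section{Service Guarantees}\label{sec:guarantees}

\subsection{Contraction Property}

For a set $F$ of servers, let $F^+\supset F$ consist of all servers on routes that meet $F$. A \emph{region} is a set $Q=F\times[t_1,t_2]$. Its enlargement is
\[
Q^x=F^+\times[t_1-10Hx,\ t_2+10Hx].
\]
The congestion above level $y$ and the total defect at scale $\ell$ are
\[
B(y;Q)=\sum_{v\in F}c_v\big|\{t\in[t_1,t_2]:W_v(t)>y\}\big|,\qquad
\Df(\ell;Q)=\sum_{v\in F}\ \sum_{\ell\text{-cells }I\subset[t_1,t_2]}\df_v(I).
\]
The next theorem is deterministic. Its only quantitative assumptions on the network are the hop limit and the load bound in \eqref{eq:load}.

\begin{theorem}\label{thm:contraction}
\textbf{(Contraction Property).} Let $0<M\ell\le x$, and suppose that $W_v(t)\le x$ for all $(v,t)\in Q^x$. Then
\[
B(M\ell;Q)\le\max\big\{(1-\eps)B(\ell;Q^x),\ \eps^{-3}\Df(\ell;Q^x)\big\}.
\]
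\end{theorem}

If the inequality failed, almost every long wait would be a very long wait. At an intermediate scale, each congested server would then multiply the distance between nearby probes by a well-defined factor $1/p$. We show that $p$ and the end-to-end stretch both have mean at most about one, while the stretch accumulated up to a congested server has mean at most about $\rho$. Lemma~\ref{lem:convex} excludes this.

\begin{proof}
Suppose that the inequality fails, and put $B=B(\ell;Q^x)\ge B(M\ell;Q)>0$. Throughout the proof, all quantities weighted by $c_v$ or $r_f$ are divided by $B$. This includes probe masses, $\nu_v$ and defects. In these units,
\begin{equation}\label{eq:contra}
B(\ell;Q^x)=1,\qquad B(M\ell;Q)>1-\eps,\qquad\Df(\ell;Q^x)<\eps^3.
\end{equation}
For a family of sets $U=(U_v)$, write $\|U\|=\sum_vc_v|U_v|$ and $\nu(U)=\sum_v\nu_v(U_v)$. Put $\theta_v(I)=|\tau_v^{-1}(I)|$ and $\ell_i=\Lambda^i\ell$ for $0\le i\le K$. Thus $3\ell_K=M\ell\le x$.

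\emph{Step 1: congested sets.} We consider only the probes $(f,s)$ for which $f$ visits $F$ and $s\in[t_1-4Hx,t_2+4Hx]$. Such a probe stays in $Q^x$ and spends at most $x$ at each hop. Call a hop \emph{slow} if it lasts more than $3\ell$.

For $v\in F^+$, let $Z_v$ be the union of the $\ell$-cells $I$ such that $I$ and $I-2\ell$ lie in the time interval of $Q^x$ and $W_v>\ell$ on $I-2\ell$. Then $\|Z\|\le1$. By Lemma~\ref{lem:probe}(2), every slow hop at $v$ ends in $Z_v$.

For $v\in F$, let $Y_v$ be the union of the $\ell_K$-cells $I$ such that $I-2\ell_K$ contains some $t\in[t_1,t_2]$ with $W_v(t)>3\ell_K$. Put $Y_v=\emptyset$ for $v\notin F$. By \eqref{eq:contra}, $\|Y\|\ge1-\eps$. For such $I$ and $t$, the time $t$ precedes $I$ by at least $\ell_K$, and $\tau_v(t)$ lies beyond $I$. Hence $v$ is busy throughout $Y_v$, and $Y_v\subset Z_v\cap(t_1,t_2+x]$.

If $\tau_v(t')\in I$, then $t'<t$, so $W_v(t')>\ell_K$. Also $t'>t_1-x$, because $\tau_v(t_1-x)\le t_1$. Therefore
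\begin{equation}\label{eq:theta}
\sum_vc_v\theta_v(Y_v)\le B(\ell;Q^x)=1 .
\end{equation}
In the same way, any probe of the network that leaves $v$ during $Y_v$ entered during $[t_1-Hx,t_2+x]$. So it is one of the probes considered, and that hop lasts more than $\ell_K$.

\emph{Step 2: choice of a scale.} For $u\in Y_v$, let $q_i(u)=\theta_v(I)/\ell_i$, where $I$ is the $\ell_i$-cell containing $u$. Write $\langle g\rangle=\sum_vc_v\int_{Y_v}g$. We have $\langle1\rangle\le1$, and $\langle q_i\rangle\le1$ by \eqref{eq:theta}. The numbers $\langle\sqrt{q_i}\rangle$ thus lie in $[0,1]$, and they are nondecreasing in $i$ by concavity. Fix $i<K$ with
\[
\langle\sqrt{q_{i+1}}\rangle-\langle\sqrt{q_i}\rangle\le1/K=\eps^5,
\]
and put $q=q_i$ and $\bar q=q_{i+1}$. Let $Y'$ be the part of $Y$ on which $\bar q\le1/\eps$. Then $\|Y\setminus Y'\|\le\eps$. On an $\ell_{i+1}$-cell, $(\sqrt q-\sqrt{\bar q})^2$ and $2\sqrt{\bar q}(\sqrt{\bar q}-\sqrt q)$ have the same integral. The Cauchy--Schwarz inequality gives
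\[
\big\langle|q-\bar q|\mathbf 1_{Y'}\big\rangle^2
\le\big\langle(\sqrt q-\sqrt{\bar q})^2\mathbf 1_{Y'}\big\rangle\big\langle(\sqrt q+\sqrt{\bar q})^2\big\rangle
\le2\eps^{-1/2}\eps^5\cdot4\le\eps^4 .
\]

Call an $\ell_i$-cell \emph{rough} if it begins a run of consecutive $\ell_i$-cells in $Y'_v$ on which the average of $|q-\bar q|$ exceeds $\eps$. Going from left to right, we can cover the rough cells by disjoint runs of this kind. Their $\|\cdot\|$-measure is therefore at most $\eps$. Obtain $G$ from $Y'$ by removing the rough cells and the last $\eps\Lambda$ of the $\ell_i$-cells in each $\ell_{i+1}$-cell. Then
\begin{equation}\label{eq:G}
\|G\|\ge1-4\eps,\qquad\|Z\setminus G\|\le4\eps .
\end{equation}
On $G$ put $p=\bar q+\eps\in[\eps,\eps^{-2}]$. Let $u\in G_v$ and $0\le y\le\eps\ell_{i+1}$. Then $[u,u+y]$ lies in one $\ell_{i+1}$-cell of $Y'_v$. It is covered there by a run of length at most $y+2\ell_i$ whose first cell is not rough. Hence
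\begin{equation}\label{eq:slope}
\theta_v([u,u+y])\le p(u)\,(y+2\ell_i).
\end{equation}

\emph{Step 3: good probes.} Let $\mu$ denote probe mass. A probe with at least one slow hop is \emph{good} if all its slow hops end in $G$, and \emph{bad} otherwise. For a good probe, let $j$ be its number of slow hops. Let $p_1,\dots,p_j$ be the values of $p$ at their ends, in route order, and let $J_n=(p_1\cdots p_n)^{-1}$.

The sets $Z_v$ and $G_v$ are unions of $\ell$-cells, and $p$ is constant on each $\ell$-cell of $G_v$. Definition~\ref{def:defect}, \eqref{eq:contra} and \eqref{eq:G} give
\begin{equation}\label{eq:bad}
\mu(\text{bad})\le\nu(Z\setminus G)\le4\eps(1+\eps)+\eps^3\le5\eps,\qquad
\mu(\text{good})+\mu(\text{bad})\le\nu(Z)\le1+2\eps .
\end{equation}
Each hop ending in $G$ is a slow hop of a good or a bad probe, and the servers are busy on $G$. Therefore
\begin{equation}\label{eq:I0}
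\int_{\text{good}}j\,d\mu\ge\nu(G)-H\mu(\text{bad})\ge(1-\eps)(1-4\eps)-\eps^3-5H\eps\ge1-10H\eps .
\end{equation}
The upper bound in Definition~\ref{def:defect} also gives
\begin{equation}\label{eq:I1}
\int_{\text{good}}\sum_{n=1}^jp_n\,d\mu\le\sum_v\int_{G_v}p\,d\nu_v\le(1+\eps)\langle\bar q+\eps\rangle+\eps^{-2}\eps^3\le1+4\eps .
\end{equation}

\emph{Step 4: stretching of inter-arrival times.} Put $L=\eps^{-2H-2}\ell_i$. For a good probe $(f,s)$, let $g_k=(1-\eps)^kLJ_n$, where $n$ is the number of slow hops among its first $k$ hops and $J_0=1$. The bounds on $p$, together with $(1-\eps)^H\ge1/2$, give
\begin{equation}\label{eq:range}
3\ell_i/\eps\le g_k\le\eps\ell_{i+1}.
\end{equation}
We claim that
\begin{equation}\label{eq:stretch}
y_k:=X_{f,k}(s+L)-X_{f,k}(s)\ge g_k\qquad(0\le k\le H_f).
\end{equation}
This is clear for $k=0$. If hop $k$ of $(f,s)$ is not slow, then $y_k\ge g_{k-1}-3\ell\ge(1-\eps)g_{k-1}=g_k$. Suppose that it is slow and ends at $u\in G_v$. By \eqref{eq:range} we may assume $y_k\le\eps\ell_{i+1}$. The function $\tau_v$ maps an interval of length $y_{k-1}$ into $[u,u+y_k]$. So \eqref{eq:slope} and \eqref{eq:range} yield
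\[
y_k\ge g_{k-1}/p(u)-2\ell_i=g_k/(1-\eps)-2\ell_i\ge g_k .
\]
This proves \eqref{eq:stretch}.

\emph{Step 5: two packing bounds.} Fix $(f,k)\in v$. Apply Lemma~\ref{lem:packing} to $X_{f,k}$, with $g=g_k$ and $U=Y_v$, on the set of good probes of $f$ whose hop $k$ is slow. Its hypotheses hold by \eqref{eq:range}, \eqref{eq:stretch} and the construction of $G$. Multiply by $r_f$ and sum over $(f,k)$. By \eqref{eq:load} and $(1-\eps)^{-H}\le1+2H\eps$,
\begin{equation}\label{eq:I2}
\int_{\text{good}}\sum_{n=1}^jJ_n\,d\mu\le(1+2H\eps)\sum_v|Y_v|\sum_{(f,k)\in v}r_f\le\rho+2H\eps .
\end{equation}

Next let $X=X_{f,H_f}$, let $(f,s)$ be good, and let $X(s)<u<X(s+L)$. Put $s'=u-3H\ell$. By Step~1, $X(s)>s+\ell_K\ge s+L+3H\ell$. Hence $s+L\le s'\le s+L+Hx$. Since $s\in[t_1-Hx,t_2+x]$, the probe $(f,s')$ is one of those considered. It satisfies $X(s')\ge X(s+L)>s'+3H\ell$, so it has a slow hop. Lemma~\ref{lem:packing} therefore applies to $X$ on the set of good probes of $f$, with $g=g_{H_f}$ and
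\[
U=3H\ell+\{s':(f,s')\text{ is good or bad}\}.
\]
Multiplying by $r_f$, summing over $f$ and using \eqref{eq:bad}, we get
\begin{equation}\label{eq:I3}
\int_{\text{good}}(J_j-1)\,d\mu\le(1+2H\eps)\big(\mu(\text{good})+\mu(\text{bad})\big)-\mu(\text{good})\le8H\eps .
\end{equation}

\emph{Step 6: contradiction.} Take $\kappa=(1-\rho)/H^2$, so that $1+\kappa-\kappa^2H^2/2\in[1,2]$. Integrate Lemma~\ref{lem:convex} over the good probes. By \eqref{eq:I0}, \eqref{eq:I1}, \eqref{eq:I2} and \eqref{eq:I3},
\[
1+\kappa\rho+14H\eps\ \ge\ 1+\kappa-\kappa^2H^2/2-20H\eps .
\]
Thus $34H\eps\ge(1-\rho)^2/(2H^2)$, contrary to the choice of $\eps$.
\end{proof}

\subsection{Delay of the Typical Packet}

\begin{theorem}\label{thm:typical}
\textbf{(Size-Independent Delay Bound).} Consider any FIFO network whose routes have at most $H$ hops and whose rates satisfy \eqref{eq:load}. Suppose that the servers have two-sided curves with $h(x)=(\sigma/x)^2$, and that the traffic follows Model A or Model P. Then
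\[
\Phi(x)\le Cx^{-\alpha}\quad\text{for all }x>0,\qquad\alpha=\Big\lceil\frac{100H^3}{(1-\rho)^2}\Big\rceil^{-7},
\]
where $C$ depends only on $H,\rho,r_0,\sigma$.
\end{theorem}
\begin{proof}
Put $y_i=M^i\ell_*^{1/\gamma}$, with $\gamma$ as in Lemma~\ref{lem:defectP}, and fix $j$. Let $Q_j$ be the region formed by all servers and the interval $[0,2T]$. Define $Q_{i-1}=(Q_i)^{w_T}$ for $i=j,\dots,1$. For large $T$, all these regions end before $3T$, and $y_j\le w_T$.

Let $\beta_i=\E_TB(y_i;Q_i)/(NT)$. Workloads vanish at negative times, so $\beta_0\le3$. Theorem~\ref{thm:contraction}, combined with Lemma~\ref{lem:defectA} or Lemma~\ref{lem:defectP}, gives
\[
\beta_i\le(1-\eps)\beta_{i-1}+Cy_{i-1}^{-\gamma}\le(1-\eps)\beta_{i-1}+C2^{-i},
\]
because $M^\gamma\ge2$. Hence $\beta_j\le C(1-\eps)^j\le Cy_j^{-\alpha}$, with $C$ independent of $j$.

It remains to pass from time to packets. Fix $y\ge\ell_*$. On $\Omega_T$ with $T$ large, the packets entering in $[0,T]$ leave the network by time $2T-y$. By Lemma~\ref{lem:probe}(2) and \eqref{eq:service}, the number $n_v(y)$ of them that have a sojourn longer than $3y$ at $v$ satisfies
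\begin{equation}\label{eq:late}
\E_T\,n_v(y)\le2\,\E_T\big|\{t\le2T:W_v(t)>y\}\big|+24T\bar h(\xi y).
\end{equation}
A packet with delay above $3Hy$ is counted at some server. Take $y=y_j$, sum over $v$ and use $c_v\ge r_0$. The $\E_T$-expected number of packets with delay above $3Hy_j$ is then at most $CNTy_j^{-\alpha}$.

On $\Omega_T$, at least $T\sum_fr_f/2\ge r_0NT/(2H)$ packets enter in $[0,T]$. Since fractions are at most one and $P(\Omega_T)\to1$, we get $\Phi(3Hy_j)\le Cy_j^{-\alpha}$. Monotonicity of $\Phi$ extends the bound to all $x$.
\end{proof}

\subsection{Worst-Case and Per-Flow Delay}

Theorem~\ref{thm:contraction} is local, so it can also be applied around a single server. Put $F_0(v)=\{v\}$ and $F_{i+1}(v)=F_i(v)^+$.

\begin{definition}
\textbf{(Growth Constant).} $\Gamma=\max_v\max_{i\ge0}\,e^{-\eps i/2}\,\#F_i(v)$.
\end{definition}

Always $1\le\Gamma\le N$. If a family of networks satisfies $\#F_i(v)\le g(i)$ for one function $g$ with $\ln g(i)=o(i)$, then $\Gamma$ is bounded over the family. Rings and grids of fixed dimension, with any routes of at most $H$ hops, are examples. In this subsection we fix
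\[
j=\Big\lceil\frac4\eps\ln\frac{400H\Gamma}{\eps r_0}\Big\rceil,\qquad R=M^j .
\]
Then $\Gamma$, $j$ and $e^{\eps j/2}$ are at most $R$. Also $R\le C\Gamma^{4/\alpha}$, with $C$ depending only on $H,\rho,r_0$.

\begin{lemma}\label{lem:local}
If $W_v(t)>y>0$, then the region $F_j(v)\times[t-21Hjy,\ t+21Hjy]$ contains either a point with workload above $2y$, or a defective cell of length $yM^{-i}/2$ for some $1\le i\le j$.
\end{lemma}
\begin{proof}
Suppose that it contains neither. Start from $Q=\{v\}\times[t,t+y/2]$, on which $W_v>y/2$. Apply Theorem~\ref{thm:contraction} $j$ times with $x=2y$. All the enlarged regions lie in the stated one, so
\[
r_0y/2\le B(y/2;Q)\le e^{-\eps j}\cdot\Gamma e^{\eps j/2}\cdot42Hjy .
\]
Since $je^{-\eps j/4}\le4/\eps$, this gives $r_0\le336H\Gamma\eps^{-1}e^{-\eps j/4}$, contrary to the choice of $j$.
\end{proof}

Given $W_v(t)>y$, we form a \emph{doubling chain} of points $(v_n,t_n)$ with $W_{v_n}(t_n)>2^ny$, starting from $(v_0,t_0)=(v,t)$. At step $n$, apply Lemma~\ref{lem:local} with $2^ny$ in place of $y$. If its region contains a point with workload above $2^{n+1}y$, move to such a point. Otherwise stop. The region used at step $n$ lies in
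\begin{equation}\label{eq:chain}
F_{(n+1)j}(v)\times[t-42Hj2^ny,\ t+42Hj2^ny].
\end{equation}

\begin{theorem}\label{thm:worst}
\textbf{(Worst-Case Delay Bound).} Consider any FIFO network whose routes have at most $H$ hops and whose rates satisfy \eqref{eq:load} and $r_f\ge r_0$. Suppose that $\Delta(n)\le\sigma$ for all $n$ and all flows and servers. Then every packet has delay at most
\[
C(1+\sigma)\Gamma^{4/\alpha}\le C(1+\sigma)N^{4/\alpha},
\]
where $C$ depends only on $H,\rho,r_0$.
\end{theorem}
\begin{proof}
Let $y=2R\max(\ell_*,\sigma/\xi)$. By Lemma~\ref{lem:defectA}(2), no cell of length at least $y/(2R)$ is defective. If $W_v(t)>y$ for some $(v,t)$, the doubling chain therefore never stops. By \eqref{eq:chain}, it finds a workload above $2^ny$ by time $t+42Hj2^ny$ for every $n$. This contradicts Lemma~\ref{lem:sublinear}. So all workloads are at most $y$, and all delays are at most $Hy$.
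\end{proof}

\begin{theorem}\label{thm:flow}
\textbf{(Per-Flow Delay Bound).} Consider any FIFO network whose routes have at most $H$ hops and whose rates satisfy \eqref{eq:load}. Suppose that the servers have two-sided curves with $h(x)=2e^{-x/\sigma}$, and that the traffic follows Model A. Then every flow $f$ satisfies
\[
\Phi_f(x)\le C\exp\Big(-\frac{x}{C\,\Gamma^{8/\alpha}}\Big)\quad\text{for all }x>0,
\]
where $C$ depends only on $H,\rho,r_0,\sigma$.
\end{theorem}
\begin{proof}
Fix $y\ge2R\ell_*$ and work on $\Omega_T$, with $T$ so large that $42Hjw_T\le T$. Let $t\le2T$ and $W_v(t)>y$. If a point of the doubling chain has $t_n\le3T$, then $2^ny<w_T$, so the region \eqref{eq:chain} ends by $3T$. By induction the chain never passes time $3T$, and so it stops at some step $n$. The region \eqref{eq:chain} then contains a defective cell in $(0,3T]$ of length $2^{n-1}yM^{-i}$, for some $1\le i\le j$.

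For given $n$, one such cell accounts for a set of times $t$ of measure at most $84Hj2^ny$. Counting defective cells by Lemma~\ref{lem:defectA}(2), we obtain
\begin{align*}
\E_T\big|\{t\le2T:W_v(t)>y\}\big|
&\le\sum_{n\ge0}\Gamma e^{\eps(n+1)j/2}\cdot j\cdot84Hj2^ny\cdot CT\,\bar h\big(\xi2^{n-1}y/R\big)\\
&\le CT\sum_{n\ge0}R^{n+5}\,2^nu\,e^{-2^nu},\qquad u=\frac{\xi y}{2\sigma R}.
\end{align*}
If $u\ge20R$, then $R^{n+5}\le e^{2^nu/4}$. Also $2^nu\le4e^{2^nu/4}$. The last bound is then at most $CTe^{-u/2}$.

Sum \eqref{eq:late} over the route of $f$ and divide by $r_0T/2$. This gives $\Phi_f(3Hy)\le Ce^{-y/(CR)}$ whenever $y\ge CR^2$. For smaller $y$ we use $\Phi_f\le1$. Together these give $\Phi_f(x)\le Ce^{-x/(CR^2)}$ for all $x$, and $R^2\le C\Gamma^{8/\alpha}$.
\end{proof}

\subsection{Necessity of Polynomial Growth}

The power of $N$ in Theorem~\ref{thm:worst} cannot be replaced by $N^{o(1)}$. We show this by adapting the recursive idea of \cite{Bennett} to sources that must keep sending.

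\begin{theorem}\label{thm:lower}
\textbf{(Lower Bound).} Let $H=43$, $r_0=1/336$ and $\rho=85/336$. For arbitrarily large $N$, there are $\sigma\ge1$ and a feed-forward network of $N$ servers with unit service times that satisfies the assumptions of Theorem~\ref{thm:worst}, and in which some packet has delay at least $\sigma N^{1/5}/2$.
\end{theorem}
\begin{proof}
We first use fluid flows of long-run rate $r=1/336$ and servers of rate one. A flow carries a \emph{$(D,y)$-pulse} if there is an interval of length $y$ with the following properties. The rate of the flow is at most $2r$ before the interval, lies in $[1/85,3/4)$ during it, and equals $r$ after it. The amount sent during the interval is $r(y+D)$. If $D\ge7y$, the pulse has \emph{size} $w=(D-3y)/4\ge y$. A source produces a pulse of size $w_0$ by pausing for time $7w_0$ and then sending at rate $8r$ for time $w_0$.

Suppose that some network produces a flow with a pulse of size $w$. Send a fresh flow of constant rate $r$ through $42$ new servers. Each of them is also the last hop of $84$ cross flows with simultaneous copies of the pulse, produced by separate copies of the given network. Tag one particle of the fresh flow. Shift the copies in time so that, at each new server, the cross pulses end when the tagged particle arrives.

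We claim that after $i$ servers the fresh flow carries a $(D_i,y_i)$-pulse that begins with the tagged particle, where $D_i\in[iw,3iw]$ is the delay of that particle and $y_i\le6w$. Moreover, its rate before the pulse is at most $(85/84)^ir\le2r$. This holds for $i=0$ with $D_0=y_0=0$.

At the next server, the queue is empty until the cross pulses begin. While they last, the cross rate is at least $84/85$, so the rate of the fresh flow is multiplied by at most $85/84$. The cross pulses bring $w+y$ units in time $y\le w$. Hence the tagged particle finds a workload $W\in[w,3w]$.

Afterwards the input rate is $1/4+a<1$, where $a\in[r,3/4)$ is the current rate of the fresh flow. The queue drains in a time $b$ and then stays empty. We have $b(3/4-r)\le W+rD_i$, so $b\le6w$. Fresh fluid that arrives during the drain leaves at rate $a/(a+1/4)\in[1/85,3/4)$. The claim follows with $D_{i+1}=D_i+W$ and $y_{i+1}=\max(b,y_i)-W$.

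After $42$ servers, $D_{42}\ge42w\ge7y_{42}$, and the new pulse has size at least $6w$. Repeat the construction $m$ times, starting from sources. The numbers of servers satisfy $N_0=0$ and $N_{i+1}=42(1+84N_i)$, so $N_m\le3570^m\le6^{5m}$. Routes have at most $43$ hops, and each server carries $85$ flows. With $\sigma=7w_0$, the last tagged particle has delay at least $42\cdot6^{m-1}w_0=6^m\sigma\ge\sigma N_m^{1/5}$.

Now let each source send its $n$th packet when its fluid version has sent $n$ units. Then $0\le a_f(n)-n/r\le\sigma$, so Example~2 applies. Fix $m$, scale all times with $w_0$, and let $w_0\to\infty$. As in the proof of Lemma~\ref{lem:sublinear}, every limit of the rescaled packet network solves the FIFO fluid equations with the above sources. In a feed-forward network these determine the solution server by server. Hence the rescaled workloads converge to those constructed, uniformly on compact sets, and the bound holds for large $w_0$.
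\end{proof}

\subsection{Discussion}

Some lower constraint on the sources is essential. With only an upper constraint on their traffic, a FIFO network can be unstable \cite{Andrews}. In our proof, the lower constraint prevents a source from storing up a long silence, so that probes sent at constant rate represent its packets. The curve for $S_v$ refers to the order in which $v$ serves its packets. It suits fixed-length packets, as in \cite{XieJiang}, and in general it excludes mean service times that depend on the flow. Losses and propagation delays are not modeled.

Theorem~\ref{thm:typical} averages over the packets of the whole network, and it allows a small share of the flows to be served badly. Theorem~\ref{thm:flow} covers each flow, at the price of the growth constant and of a lower bound on the flow rates. Both concern long-run fractions, and neither bounds the delay distribution of a packet with a given index. They do not establish the comparison with Poisson traffic that the negligible jitter conjecture asserts. Since $\alpha<1$, Theorem~\ref{thm:typical} bounds every delay quantile uniformly but does not bound the mean. We have not optimized the constants, which are much too large for dimensioning.

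\section{Conclusion}\label{sec:conclusion}

For routes of bounded length and rates in a fixed range, two-sided time-domain curves give delay guarantees in FIFO networks of any topology at any load below one. A quadratically decaying bounding function suffices for a bound on the typical packet that does not depend on the size of the network. Exponential and deterministic curves give per-flow and worst-case bounds that are polynomial in the size, and independent of it under subexponential growth. All these bounds come from one contraction property of the virtual time functions. The correct dependence of the exponents on $H$ and $\rho$ remains open, as does the extension to finite buffers.

\end{document}
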